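# The Exact Last-Iterate Rate of Boosted Payoff Perturbation in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Ascent with Boosting Payoff Perturbation (GABP) resets its anchoring strategy every $T_\sigma$ iterations. Its $\mathcal O(\ln T/T)$ last-iterate guarantee requires $T_\sigma$ to grow with the horizon $T$, although it is run with short, fixed intervals. This paper determines the rate obtained with a given interval. With learning rate $\eta$, perturbation strength $\mu$, and any $T_\sigma$ above a constant, the worst-case gap in constrained smooth monotone games after $k$ intervals is of order
$$k^{-1+\frac12(1-\eta\mu)^{T_\sigma}},$$
uniformly in $T_\sigma$. Thus every fixed interval loses a power of $T$, and optimally tuned GABP has rate exactly $\Theta(\ln\ln T/T)$. We also find the exact exponent when the boosting term is multiplied by an arbitrary constant. Any multiplier above one gives the optimal $\mathcal O(1/T)$ rate with a constant interval and no knowledge of the horizon. For small $\eta L$, where $L$ is the smoothness constant, the same exponents hold down to an explicit, sharp threshold $T_\sigma\approx\sqrt{3/(\eta\mu)}$, below which convergence fails.

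## 1 Introduction

This paper concerns last-iterate convergence in monotone games, a class that includes concave-convex games and zero-sum polymatrix games. Gradient ascent can cycle in these games. Payoff perturbation stabilizes it by pulling each player toward an anchoring strategy, and resetting the anchor periodically removes the resulting bias (Perolat et al., 2021).

With exact gradients, Adaptively Perturbed Gradient Ascent (APGA) converges at the rate $\tilde{\mathcal O}(1/\sqrt T)$ (Abe et al., 2024). Abe et al. (2025) added a vanishing pull toward the initial strategy. The resulting algorithm, GABP, has rate $\mathcal O(\ln T/T)$.

Both analyses need the players to solve each perturbed game almost exactly before the anchor moves. This forces the update interval $T_\sigma$ to be of order $\ln T$. The algorithm is used quite differently. For $\eta\mu=0.05$ and $T=10^4$, the theorem of Abe et al. (2025) asks for $T_\sigma>1200$, while their experiment with this value of $\eta\mu$ uses $T_\sigma=10$. We therefore ask:

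> *What is the last-iterate rate of GABP as a function of its update interval?*

We answer this for the family obtained by multiplying the boosting term by a constant $\beta\ge0$. APGA corresponds to $\beta=0$ and GABP to $\beta=1$.

Our contributions are as follows. First, we prove matching upper and lower bounds which show that the interval changes the *exponent* of convergence. The exponent is
$$\min\Big\{1,\ \tfrac12+\tfrac\beta2\big(1-(1-\eta\mu)^{T_\sigma}\big)\Big\}.$$
Second, we show that GABP lies exactly at a phase transition. Its best rate over all intervals is $\Theta(\ln\ln T/T)$, whereas every $\beta>1$ attains $\mathcal O(1/T)$ with a constant interval. The individual dynamic regret improves correspondingly, from $\mathcal O((\ln T)^2)$ to $\mathcal O(\ln T)$. Third, for small $\eta L$ we identify the shortest interval for which these exponents hold.

All upper bounds apply to every iterate and to arbitrary compact convex strategy spaces.

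## 2 Preliminaries

**Monotone games.** Player $i\in[N]$ has a compact convex strategy space $\mathcal X_i\subset\mathbb R^{d_i}$ and a differentiable payoff $v_i$ on $\mathcal X=\prod_i\mathcal X_i$. The diameter of $\mathcal X$ is at most $D$. Let $V=(\nabla_{\pi_i}v_i)_{i\in[N]}$. The game is *$L$-smooth and monotone* if, for all $\pi,\pi'\in\mathcal X$,
$$\langle V(\pi)-V(\pi'),\pi-\pi'\rangle\le0,\qquad \|V(\pi)-V(\pi')\|\le L\|\pi-\pi'\|.$$
Nothing is assumed about $V$ outside $\mathcal X$.

**Nash equilibrium and gap function.** Write $N_{\mathcal X}$ for the normal cone and $\Pi$ for the Euclidean projection onto $\mathcal X$. The gap function and the tangent residual are
$$\mathrm{GAP}(\pi)=\max_{\tilde\pi\in\mathcal X}\langle V(\pi),\tilde\pi-\pi\rangle,\qquad r^{\tan}(\pi)=\min_{n\in N_{\mathcal X}(\pi)}\|V(\pi)-n\|.$$
Both vanish exactly at Nash equilibria, and $\mathrm{GAP}(\pi)\le D\,r^{\tan}(\pi)$ (Cai et al., 2022, Lemma 2).

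**Problem setting.** At iteration $t$, player $i$ plays $\pi_i^t$ and observes $\nabla_{\pi_i}v_i(\pi^t)$. For an algorithm with given parameters, $\mathcal W(T)$ denotes the supremum of $\mathrm{GAP}(\pi^{T+1})$ over all $L$-smooth monotone games of diameter at most $D$ and all initial profiles.

## 3 Gradient ascent with adjustable boosting

Fix an integer $T_\sigma\ge1$. Iteration $t$ belongs to *epoch* $k(t)=\lceil t/T_\sigma\rceil$, and the anchor of epoch $k$ is $\sigma^k=\pi^{(k-1)T_\sigma+1}$. We study the update
$$\pi^{t+1}=\Pi\Big(\pi^t+\eta\Big[V(\pi^t)-\mu(\pi^t-\sigma^{k(t)})-\beta\mu\,\frac{\sigma^{k(t)}-\sigma^1}{k(t)+1}\Big]\Big).\tag{1}$$
Each player can compute her own component from her own gradient.

**Assumption 3.1.** The constants $\eta,\mu>0$ satisfy $\eta\mu<1$ and $\eta\le\mu/L^2$.

This assumption is in force throughout. It covers the whole range $\eta<\mu/(L+\mu)^2$ of Abe et al. (2025). Define
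$$\alpha=\beta\big(1-(1-\eta\mu)^{T_\sigma}\big),\qquad \nu=\min\Big\{1,\frac{1+\alpha}2\Big\}.\tag{2}$$

To interpret $\alpha$, suppose that $V=0$ and the projection is inactive. Epoch $k$ then moves the anchor a fraction $\alpha/(k+1)$ of the way to $\sigma^1$. A finite epoch therefore delivers only part of the nominal boost $\beta/(k+1)$. In particular, GABP always has $\alpha<1$.

## 4 Last-iterate convergence rates

### 4.1 The exact exponent

**Theorem 4.1.** *There are constants $m_0$ and $C$, depending only on $\eta\mu$ and $\beta$, such that for every $T_\sigma\ge m_0$, every $L$-smooth monotone game, and every $t\ge1$,*
$$\mathrm{GAP}(\pi^{t+1})\le D\,r^{\tan}(\pi^{t+1})\le\frac{CD^2}{\eta\,k(t)^{\nu}}.\tag{3}$$

This bound is tight at every horizon.

**Theorem 4.2.** *There is $c>0$, depending only on $\eta\mu$, $\eta L$ and $\beta$, such that for all $T_\sigma\ge1$ and $T\ge1$,*
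$$\mathcal W(T)\ge\frac{cD^2}{\eta\,k(T)^{\nu}}.$$
*The lower bound is attained by two-player bilinear games with one-dimensional strategy spaces.*

Neither constant depends on $T_\sigma$, so we can optimize the interval for a given horizon.

**Corollary 4.3.** *Fix $\eta,\mu,\beta,L,D$. As $T\to\infty$,*
$$\inf_{T_\sigma\ge1}\mathcal W(T)=\begin{cases}\Theta(T^{-1/2})&\text{if }\beta=0,\\[2pt] \Theta\big((\ln\ln T/T)^{(1+\beta)/2}\big)&\text{if }0<\beta\le1,\\[2pt] \Theta(1/T)&\text{if }\beta>1.\end{cases}$$
*A constant interval attains the first and third rates. The second is attained by $T_\sigma=\lceil\ln\ln T/\ln\frac1{1-\eta\mu}\rceil$.*

Abe et al. (2025) suggested that the weight $1/(k+1)$ is the best choice for the boosting term. Corollary 4.3 shows that this weight falls short of the optimal rate by exactly a factor $\ln\ln T$, and that any larger constant multiple of it suffices.

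### 4.2 Short update intervals

The exponent (2) persists even when an epoch is far too short to approach the equilibrium of the perturbed game. Put $q=1-\eta\mu$ and consider the condition
$$1-q^{2T_\sigma}>2T_\sigma(1-q)\,q^{T_\sigma-1}.\tag{4}$$

**Theorem 4.4.** *Fix $\eta\mu$, $\beta$ and $T_\sigma$.*

*(a) If (4) holds, there are $\ell_0>0$ and $C$, depending only on these three numbers, such that (3) holds for all $t\ge1$ in every $L$-smooth monotone game with $\eta L\le\ell_0$.*

*(b) If the reverse strict inequality holds, then for every $L>0$ there are an $L$-smooth bilinear game and an initial profile with $\liminf_t\mathrm{GAP}(\pi^t)>0$.*

With $h=-\ln q$, condition (4) reads $\sinh(hT_\sigma)/T_\sigma>e^h-1$. The left side increases with $T_\sigma$, so (4) is a threshold condition. By Taylor expansion, the threshold is asymptotic to $\sqrt{3/(\eta\mu)}$ as $\eta\mu\to0$.

For example, when $\eta\mu=0.05$, condition (4) holds exactly for $T_\sigma\ge8$. At $T_\sigma=10$ and small $\eta L$, GABP has exponent $\nu\approx0.70$. Taking $\beta=2.5$ raises the exponent to $1$.

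### 4.3 Proof sketch

Complete proofs are in the appendices. The main difficulty is that a fixed interval leaves an error comparable to the step of the anchor itself. Such errors need not be summable.

**(1) Comparing distant epochs.** We compare the trajectory with itself shifted by $s$ epochs. Under (4), the difference of the two trajectories is dissipative up to a *defect*. The defect is local to each epoch and does not grow with $s$ (Lemma A.1).

**(2) Finding the exponent.** Suppose $\alpha\le1$. The comparison shows, up to defects, that anchors $s$ epochs apart are within $\mathcal O((s/k)^\alpha)$ of each other. It also controls the differences between their velocities. Taking $s\approx\sqrt k$ gives average speed $k^{-(1+\alpha)/2}$ (Lemma B.1).

**(3) Passing to the last iterate.** We show that the speed grows by at most a constant factor between epochs $k$ and $4k$. For long intervals, we compare the iterates with a segment joining two perturbed equilibria (Lemma B.2). For short intervals, we test monotonicity at points on long chords of the trajectory (Lemma D.1). All test points lie in $\mathcal X$, which lets the argument handle constraints.

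**(4) Lower bounds.** We solve the anchor recursion explicitly on a planar rotation. Angular speed $k^{-1/2}$ gives the matching exponent.

## 5 Individual regret bound

The dynamic regret of player $i$ is
$$\mathrm{DynamicReg}_i(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_i}v_i(x,\pi_{-i}^t)-v_i(\pi^t)\Big).$$

**Theorem 5.1.** *Suppose all players follow (1). Under the conditions of Theorem 4.1 or Theorem 4.4(a), with a constant interval and $\alpha\ge1$, we have $\mathrm{DynamicReg}_i(T)=\mathcal O(\ln T)$. For GABP with the interval of Corollary 4.3, it is $\mathcal O(\ln T\ln\ln T)$.*

Both bounds improve the $\mathcal O((\ln T)^2)$ bound of Abe et al. (2025). The first matches that of the Accelerated Optimistic Gradient algorithm (Cai and Zheng, 2023).

## 6 Related literature

The rate $\mathcal O(1/T)$ is optimal for first-order methods. It is already attained by combining the anchoring of Halpern (1967) with extragradient or optimistic steps (Yoon and Ryu, 2021; Cai and Zheng, 2023; Sohrabi et al., 2026). Indeed, at the excluded boundary $\eta\mu=1$ with $T_\sigma=2$, update (1) is an anchored extragradient method.

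For plain gradient steps on perturbed payoffs, the best rates we know of are $\mathcal O(1/\sqrt T)$ with a fixed anchor (Surina et al., 2026; Cai and Zheng, 2026) and $\mathcal O(\ln T/T)$ with resets (Abe et al., 2025). Our results close the remaining distance to $\mathcal O(1/T)$ and determine what each choice of $\beta$ and $T_\sigma$ costs.

GABP can be viewed as an inexact Halpern iteration on a resolvent. Existing analyses of such iterations require inner errors that decay faster than the target residual or satisfy a weighted summability condition (Diakonikolas, 2020; Alacaoglu et al., 2024; Yang et al., 2026). A fixed number of inner gradient steps does not meet these requirements.

The closest precedent for our phase transition is the continuous-time analysis of Suh et al. (2023), where anchor weight $\alpha/t$ gives residual $\mathcal O(t^{-\min\{1,\alpha\}})$. For $\alpha<1$ our exponent is strictly larger than both $\alpha$ and $1/2$, because the resets add damping of their own.

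Several of our tools have earlier sources. The averaging identity in Lemma A.1 is a form of the transportation formula for enlargements of monotone operators (Burachik et al., 1999). Testing monotonicity at a nearby point to convert an enlargement error into a norm bound is in the spirit of Monteiro and Svaiter (2010). Golowich et al. (2020) used slow rotations for last-iterate lower bounds, and Chavdarova et al. (2021) used second-order expansions in the learning rate to distinguish convergent from divergent methods.

## 7 Conclusion

The update interval determines the convergence exponent of boosted payoff perturbation. Optimally tuned GABP has rate $\Theta(\ln\ln T/T)$, and any constant-factor increase of its boosting term gives $\mathcal O(1/T)$ with a fixed interval. We have not optimized $m_0$, $\ell_0$ or $C$. Equality in (4) and noisy feedback are not covered.

## A Notation and basic estimates

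**Parameters.** Write
$$a=\eta\mu,\quad q=1-a,\quad m=T_\sigma,\quad \ell=\eta L,\quad \theta=1-q^m,\quad S=\theta/a,\quad \rho=\sqrt{1-aq},\quad \omega=\min\{1,\alpha\}.$$
Then $\ell^2\le a$, $1\le S\le1/a$, $q\le\rho^2<1$, and $a\beta\le\alpha\le\beta$. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $(a,\beta)$.

**The dynamics.** Translate so that $\pi^1=0$. Put $F=-\eta V$, which is monotone and $\ell$-Lipschitz on $\mathcal X$. For $t\ge0$, put $x_t=\pi^{t+1}$ and $F_t=F(x_t)$. We write $(k,j)$ for the time $(k-1)m+j$. Epoch $k$ consists of the times with $0\le j<m$, and its anchor is $\sigma_k=x_{k,0}$.

During epoch $k$ we have $x_{t+1}=\Psi_k(x_t)$, where
$$\Psi_k(x)=\Pi\big(qx+a\sigma_k-f_k-F(x)\big),\qquad f_k=\frac{a\beta\sigma_k}{k+1}.$$
Let $n_t\in N_{\mathcal X}(x_{t+1})$ be the vector removed by the projection, and set $g_t=F_t+n_t$. Then
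$$x_{t+1}-\sigma_k=q(x_t-\sigma_k)-g_t-f_k.\tag{5}$$

By monotonicity, $\Psi_k$ is Lipschitz with constant $\sqrt{q^2+\ell^2}\le\rho$. Let $p_k$ be its fixed point, and define
$$u_k=\sigma_k-p_k,\qquad w_k=\sigma_{k+1}-\sigma_k,\qquad Z_k=\|w_k\|^2+D^2/k^2\le2D^2.$$
For $1\le j\le m$, contraction gives
$$\|x_{k,j}-p_k\|\le\rho^j\|u_k\|,\qquad \|x_{k,j}-\sigma_k\|\asymp\|u_k\|\asymp\|w_k\|.\tag{6}$$
It also gives $(1-\rho)\|p_{k+1}-p_k\|\le\|aw_k-f_{k+1}+f_k\|$. Together with the definition of $f_k$ and (6), this yields
$$\|f_{k+1}-f_k\|\le C\sqrt{Z_k}/k,\qquad \|p_{k+1}-p_k\|\le C\sqrt{Z_k},\qquad Z_{k+1}\le CZ_k.\tag{7}$$

For $t$ in epoch $k$, (5) and (6) imply
$$\eta\,r^{\tan}(x_{t+1})\le\|g_t\|+\ell\|x_{t+1}-x_t\|\le C\sqrt{Z_k}.$$
Hence (3) follows once we prove
$$Z_k\le CD^2k^{-1-\omega}.\tag{8}$$

**Gaps and defects.** For any two times, define the nonnegative quantities
$$M(t,t')=\langle n_t,x_{t+1}-x_{t'}\rangle,\qquad G(t,t')=\langle F_t-F_{t'},x_t-x_{t'}\rangle+M(t,t')+M(t',t).$$
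Expanding the definitions gives
$$G(t,t')=\langle g_t-g_{t'},x_t-x_{t'}\rangle+M(t,t)+M(t',t').\tag{9}$$

The weights $b_j=q^{m-1-j}/S$, for $0\le j<m$, sum to one. Put
$$\bar x_k=\sum_jb_jx_{k,j},\qquad \bar g_k=\sum_jb_jg_{k,j},\qquad G_{kl}=\sum_{i,j}b_ib_j\,G\big((k,i),(l,j)\big),$$
$$\tau=\sum_jb_j\frac{1-q^j}{\theta}=\frac{\theta-maq^{m-1}}{\theta^2}\in[0,1].$$
Condition (4) is equivalent to $\tau>1/2$. The *defect* of epoch $k$ is
$$E_k=\|e_k\|^2+G_{kk},\qquad\text{where } e_k=\bar x_k-\sigma_k-\tau w_k.$$
Finally, with $\alpha_k=\alpha/(k+1)$, unrolling (5) gives $w_k=-S\bar g_k-\alpha_k\sigma_k$.

**Lemma A.1.** *Suppose $\tau\ge\frac12+\delta$ with $\delta>0$. For epochs $k<l$, put $d=\sigma_l-\sigma_k$, $d^+=\sigma_{l+1}-\sigma_{k+1}$ and $\phi=\alpha_l\sigma_l-\alpha_k\sigma_k$. Then, with $C=C(a,\delta)$,*
$$\|d^+\|^2-\|d\|^2+\delta\|w_l-w_k\|^2+G_{kl}\le-2\langle\phi,d\rangle+C\big(\|\phi\|^2+E_k+E_l\big).\tag{10}$$

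*Proof.* Averaging (9) gives
$$\langle\bar g_l-\bar g_k,\bar x_l-\bar x_k\rangle=G_{kl}-\tfrac12(G_{kk}+G_{ll}).$$
With $\Delta=w_l-w_k=d^+-d$, this is
$$2\langle\Delta+\phi,\ d+\tau\Delta+e_l-e_k\rangle+2SG_{kl}=S(G_{kk}+G_{ll}).$$
Now use $2\langle\Delta,d+\tau\Delta\rangle=\|d^+\|^2-\|d\|^2+(2\tau-1)\|\Delta\|^2$. Keep the term $2\langle\phi,d\rangle$ and apply Young's inequality to the other cross terms. ∎

## B Proofs for Theorem 4.1

### B.1 Proof of Theorem 4.1

Call a trajectory *$(C_1,\epsilon)$-stable* if, whenever $1\le K\le K'\le4K$,
$$Z_{K'}\le C_1Z_K\qquad\text{and}\qquad\sum_{k=K+1}^{K'}E_k\le C_1Z_K+\epsilon\sum_{k=K}^{K'}Z_k.$$

**Lemma B.1.** *Suppose $\tau\ge\frac12+\delta$ with $\delta>0$. There is $\epsilon_0=\epsilon_0(a,\beta,\delta)>0$ such that every $(C_1,\epsilon_0)$-stable trajectory satisfies (8), with a constant depending only on $(a,\beta,\delta,C_1)$.*

**Lemma B.2.** *For all $m$ above a constant depending only on $(a,\beta)$, every trajectory is $(C,Cm^2\rho^{2m})$-stable.*

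As $m\to\infty$, we have $\tau\to1$ and $m^2\rho^{2m}\to0$. Choose $m_0$ so that for all $m\ge m_0$, Lemma B.2 applies, $\tau\ge3/4$, and $Cm^2\rho^{2m}\le\epsilon_0(a,\beta,1/4)$. Then (8) holds uniformly in $m\ge m_0$, which proves the theorem. ∎

### B.2 Proof of Lemma B.1

In this proof $C$ may depend on $\delta$. The constant $C'$ may also depend on $C_1$ and $\epsilon_0$. Define
$$U(K)=\sum_{k=1}^Kk^{2\omega}Z_k,\qquad \mathcal E(K)=\sum_{k=2}^Kk^{2\omega}E_k.$$

**Step 1: total defect.** Let $J\ge2$ be a power of two. Stability gives $Z_J\le(2C_1/J)\sum_{J/2<k\le J}Z_k$. Hence, if also $J\ge2C_1^2/\epsilon_0$,
$$\sum_{J<k\le2J}E_k\le2\epsilon_0\sum_{J/2<k\le2J}Z_k.$$
The finitely many remaining dyadic blocks contribute at most $C'D^2$ to $\mathcal E$. Summing over blocks gives
$$\mathcal E(K)\le C\epsilon_0U(2K)+C'D^2.\tag{11}$$

**Step 2: a shift by $s$ epochs.** Fix $s\ge1$ and put $d_k=\sigma_{k+s}-\sigma_k$. Let $k_s=s+1$ if $\beta>0$, and $k_s=2$ if $\beta=0$. We claim that for $K\ge k_s$,
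$$\max_{k_s\le k\le K}k^{2\omega}\|d_k\|^2+\sum_{k=k_s}^Kk^{2\omega}\|w_{k+s}-w_k\|^2\le C\big(s^{2\omega}D^2+\mathcal E(K+s)\big).\tag{12}$$
If $\beta=0$, then $\phi=0$ and $\omega=0$, so this follows by summing (10).

Let $\beta>0$, $k\ge k_s$ and $l=k+s$. The terms involving $\phi$ in (10) satisfy
$$-2\langle\phi,d_k\rangle=-(\alpha_k+\alpha_l)\|d_k\|^2+(\alpha_k-\alpha_l)\big(\|\sigma_l\|^2-\|\sigma_k\|^2\big),$$
$$\|\phi\|^2\le C\big(\|d_k\|^2k^{-2}+s^2D^2k^{-4}\big).$$
Set $\lambda_k=(k(k+s))^\omega\asymp k^{2\omega}$ and $P_k=\lambda_k\|d_k\|^2$. Since $\omega\le\alpha$,
$$\frac{\lambda_k}{\lambda_{k+1}}\ge1-\frac\omega k-\frac\omega l\ge1-\alpha_k-\alpha_l-\frac2{k^2}.$$
Multiplying (10) by $\lambda_{k+1}$ therefore gives
$$\begin{aligned}P_{k+1}+\delta k^{2\omega}\|w_l-w_k\|^2\le{}&(1+Ck^{-2})P_k+\chi_k\big(\|\sigma_l\|^2-\|\sigma_k\|^2\big)\\&+Cs^{2\omega}D^2k^{-2}+Ck^{2\omega}(E_k+E_l),\end{aligned}$$
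where $\chi_k=\alpha s\,((k+1)(k+s+1))^{\omega-1}$.

The sequence $\chi_k$ is nonnegative, nonincreasing, and at most $\alpha s^{2\omega-1}$. The partial sums of $\|\sigma_{k+s}\|^2-\|\sigma_k\|^2$ are at most $sD^2$. By Abel summation, the terms containing $\chi_k$ sum to at most $\alpha s^{2\omega}D^2$. Also $P_{k_s}\le Cs^{2\omega}D^2$. Summing over $k$ and applying the discrete Grönwall inequality proves (12).

**Step 3: choosing the shift.** Let $n=\lceil\sqrt K\rceil$. Since $\sigma_{k+n}-\sigma_k=\sum_{s=0}^{n-1}w_{k+s}$,
$$\|w_k\|^2\le\frac2{n^2}\|\sigma_{k+n}-\sigma_k\|^2+\frac2n\sum_{s=1}^{n-1}\|w_{k+s}-w_k\|^2.$$
Multiply by $k^{2\omega}$, sum over $k_n\le k\le K$, and apply (12) and (11). Hölder's inequality gives $\sum_{k\le K}k^{2\omega-2}\le2K^\omega$, which handles the term $D^2/k^2$ in $Z_k$. We obtain
$$U(K)\le U(k_n-1)+C\epsilon_0U(4K)+C'D^2K^\omega.$$
Fix $\epsilon_0$ so that $64C\epsilon_0\le1/4$.

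For $\xi>0$, let $H(K)=K^\omega+\xi K^3$ and $\Lambda=\sup_KU(K)/H(K)$. This supremum is finite because $U(K)\le2D^2K^3$. By the choice of $\epsilon_0$, we have $C\epsilon_0U(4K)\le\Lambda H(K)/4$.

If $\beta=0$, then $U(k_n-1)\le2D^2$. If $\beta>0$, then $\omega\ge\min\{1,a\beta\}$, and so
$$U(k_n-1)=U(n)\le(n/K)^\omega\Lambda H(K)\le\Lambda H(K)/4$$
for all $K$ above a constant. For smaller $K$ we have $U(K)\le CD^2$ directly.

Thus $\Lambda\le\Lambda/2+C'D^2$. Letting $\xi\to0$ yields $U(K)\le C'D^2K^\omega$. Finally, stability gives
$$Z_K\le C_1\min_{K/2\le k\le K}Z_k\le C'\,U(K)K^{-1-2\omega}\le C'D^2K^{-1-\omega}.\qquad∎$$

### B.3 Proof of Lemma B.2

Put $r_k=au_k-f_k$. The fixed-point equation for $p_k$ says that $r_k\in F(p_k)+N_{\mathcal X}(p_k)$.

**Step 1: the defect is small.** Let $k\ge2$ and $t=(k,j)$ with $0\le j<m$. By (5),
$$x_{t+1}-p_k=q(x_t-p_k)-(g_t-r_k),$$
so $\|g_t-r_k\|\le2\rho^j\|u_k\|$. Since $n_{t-1}\in N_{\mathcal X}(x_t)$,
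$$M(t,t)\le\langle n_t-n_{t-1},x_{t+1}-x_t\rangle\le\big(\|g_t-g_{t-1}\|+\|x_t-x_{t-1}\|\big)\|x_{t+1}-x_t\|\le C\rho^{2j}Z_{k-1}.$$
By (9), it follows that $G((k,i),(k,j))\le C(\rho^{2i}+\rho^{2j})Z_{k-1}$.

Because $q\le\rho^2$, we have $\sum_jb_j\rho^{2j}\le Cm\rho^{2m}$. Moreover, $1-\tau\le Cmq^m$ and
$$e_k=(\bar x_k-p_k)-(\sigma_{k+1}-p_k)+(1-\tau)w_k.$$
Together with (6), these facts give $E_k\le Cm^2\rho^{2m}Z_{k-1}$. This is the second stability inequality.

**Step 2: an energy inequality.** Define $\xi_k=\sigma_{k+1}-p_k-q^mu_k$. Then $\|\xi_k\|^2\le CZ_k$ and
$$p_k-p_{k+1}=u_{k+1}-q^mu_k-\xi_k.\tag{13}$$
Let $I_k=\langle r_{k+1}-r_k,p_{k+1}-p_k\rangle\ge0$ and $Q_k=I_k+\|u_{k+1}-u_k\|^2$. By (7) and (13),
$$\frac2aI_k=\theta\big(\|u_k\|^2-\|u_{k+1}\|^2\big)-(1+q^m)\|u_{k+1}-u_k\|^2+2\langle u_{k+1}-u_k,\xi_k\rangle+O(Z_k/k).$$
Young's inequality gives
$$\theta\|u_{k+1}\|^2+\tfrac12Q_k\le\theta\|u_k\|^2+2\|\xi_k\|^2+CZ_k/k.\tag{14}$$

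**Step 3: dissipation controls $\xi_k$.** Take $m$ large enough that $\theta\ge3/4$. For $k\ge3$, put $\Omega_k=\sum_{i=k-2}^{k-1}(Q_i+\|\xi_i\|^2+Z_i/i)$. We show that
$$\|\xi_k\|^2\le Cm^2\rho^{2m}\Omega_k.\tag{15}$$

For $i\in\{k-2,k-1\}$, (7) and (13) give
$$p_i-p_{i+1}=\theta u_k+O(\sqrt{\Omega_k}),\qquad r_i-r_{i+1}=O(\sqrt{\Omega_k}).$$
Write $(p,r)=(p_k,r_k)$ and $(p',r')=(p_{k-2},r_{k-2})$. Then $\|r'-r\|^2\le C\Omega_k$ and
$$I:=\langle r'-r,p'-p\rangle=2I_{k-2}+2I_{k-1}+O(\Omega_k)\le C\Omega_k.$$

For $\kappa\in[0,1]$, let $p^\kappa=p+\kappa(p'-p)\in\mathcal X$. Fix $\kappa\le2/3$ and put $\zeta=\Psi_k(p^\kappa)-p^{q\kappa}$. Since $\Psi_k(p^\kappa)=\Pi(p^{q\kappa}+r-F(p^\kappa))$, the projection inequality gives
$$\|\zeta\|^2\le\langle r-F(p^\kappa),\zeta\rangle.$$
The point
$$z=p^\kappa+\zeta/3=\tfrac13\Psi_k(p^\kappa)+\tfrac23p^{(3-q)\kappa/2}$$
lies in $\mathcal X$. Therefore $\langle F(z)-r,z-p\rangle\ge0$ and $\langle F(z)-r',z-p'\rangle\ge0$. Adding these with weights $1-\kappa$ and $\kappa$ yields
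$$\langle r-F(z),\zeta\rangle\le3\kappa I+\kappa\|r'-r\|\|\zeta\|.$$
As $\|F(z)-F(p^\kappa)\|\le\|\zeta\|/3$, we conclude that $\|\zeta\|^2\le C\kappa\Omega_k$.

Now take $\kappa_j=q^j/(2\theta)\le2/3$, so that $p^{\kappa_j}=p_k+q^ju_k+O(q^j\sqrt{\Omega_k})$. In particular, $\|x_{k,0}-p^{\kappa_0}\|\le C\sqrt{\Omega_k}$. Contraction and the bound on $\zeta$ give
$$\|x_{k,j+1}-p^{\kappa_{j+1}}\|\le\rho\|x_{k,j}-p^{\kappa_j}\|+C\rho^j\sqrt{\Omega_k}.$$
Iterating up to $j+1=m$ proves (15).

**Step 4: summation.** Sum over $K\le k<K'$. Bound $\|\xi_k\|^2$ by $CZ_K$ for the first two indices and by (15) for the others. For large $m$, absorbing the $\xi$-terms gives
$$2\sum\|\xi_k\|^2\le CZ_K+\tfrac12\sum Q_k+\sum Z_k/k.$$
Then (14) and (6) give $Z_{K'}\le CZ_K+C\sum_{k=K}^{K'-1}Z_k/k$. By Grönwall's inequality, $Z_{K'}\le CZ_K$ for $K'\le4K$. ∎

## C Proof of Theorem 4.2

In this section we do not translate the coordinates. Constants may depend on $\ell$, but not on $m$.

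**The game.** Take $\mathcal X_1=\mathcal X_2=[-b,b]$ with $b=D/(2\sqrt2)$, and $v_1=-v_2=(\epsilon/\eta)\pi_1\pi_2$ with $0<\epsilon\le\ell$. Identify a profile with the complex number $\pi_1+\mathrm i\pi_2$. Then $\eta V(\pi)=-\mathrm i\epsilon\pi$ and $\mathrm{GAP}(\pi)\ge b\epsilon|\pi|/\eta$.

Start at a real number $\pi^1>0$ and measure iterates in units of $\pi^1$, so that $\sigma_1=1$. Put $z=q-\mathrm i\epsilon$ and $S_j(z)=\sum_{n=0}^{j-1}z^n$. While the projection is inactive,
$$x_{k,j}=\sigma_k-S_j(z)\Big(\mathrm i\epsilon\sigma_k+\frac{a\beta}{k+1}(\sigma_k-1)\Big).\tag{16}$$
In particular,
$$\sigma_{k+1}=R\sigma_k-\frac A{k+1}(\sigma_k-1),\qquad R=1-\mathrm i\epsilon S_m(z),\quad A=a\beta S_m(z).\tag{17}$$
We have $|z|\le\rho$, $S_m(q)=S$ and $S_m'(q)=\tau S^2$. Hence, uniformly in $m$,
$$A=\alpha+O(\epsilon),\qquad R=1-\mathrm i\epsilon S+O(\epsilon^2),\qquad |R|^2=1+(1-2\tau)S^2\epsilon^2+O(\epsilon^3).\tag{18}$$

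Let $K=k(T)$, so that $\pi^{T+1}$ corresponds to $x_{K,j}$ for some $1\le j\le m$. Suppose $\epsilon\le K^{-1/2}$. For $k+1\ge\beta$, (18) gives
$$\Big|R-\frac A{k+1}\Big|+\frac{|A|}{k+1}\le1+C\epsilon^2+\frac{C\epsilon}k.$$
For the finitely many earlier $k$, the left side is at most $C$. Products of these factors over subintervals of $[1,K]$ are therefore bounded. By (16) and (17), all iterates of the first $K$ epochs have modulus at most a constant $C_0$. Choose $\pi^1=b/C_0$. The projection is then inactive, and
$$\mathrm{GAP}(\pi^{T+1})\ge cD^2\epsilon\,|x_{K,j}|/\eta.$$

**A bound of order $1/K$.** Take $\epsilon=c_1/K$ with a small constant $c_1\le\ell$. Equation (17) reads
$$\sigma_{k+1}-1=\Big(R-\frac A{k+1}\Big)(\sigma_k-1)+R-1.$$
Together with (16), this gives $|x_{K,j}-1|\le Cc_1\le1/2$. Thus $\mathcal W(T)\ge cD^2/(\eta K)$.

This proves the theorem when $\alpha\ge1$. It also covers the case $\alpha<1$ and $K^{1-\alpha}\le\Lambda$, for any fixed constant $\Lambda$.

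**An explicit solution.** Suppose $\beta>0$ and $\epsilon$ is small. Put $B=A/R=\alpha+O(\epsilon)$ and $\psi_n=\Gamma(n)/\Gamma(n+1-B)$. Then
$$(n+1-B)\psi_{n+1}=n\psi_n,\qquad |\psi_n|\le Cn^{\mathrm{Re}B-1}.$$
Induction in (17) gives
$$k\psi_kR^{-k}\sigma_k=\frac{(1-A)\psi_1}R+A\sum_{n=1}^k\psi_nR^{-n}.\tag{19}$$

Let $\mathbf F$ denote the regularized hypergeometric function. For $|\zeta|<1$, Euler's transformation (DLMF 15.8.1) gives
$$\Phi(\zeta):=\sum_{n\ge1}\psi_n\zeta^n=\zeta\,\mathbf F(1,1;2-B;\zeta)=\zeta(1-\zeta)^{-B}\,\mathbf F(1-B,1-B;2-B;\zeta).$$
The last factor has Taylor coefficients $O(n^{-1-\mathrm{Re}B})$, so it is jointly continuous for $|\zeta|\le1$ and $\mathrm{Re}B>0$. By Gauss's formula (DLMF 15.4.20), its value at $\zeta=1$ is $\Gamma(B)$. Since $\alpha\in[a\beta,\beta]$, for small $\epsilon$ we get
$$|\Phi(\zeta)|\ge c\epsilon^{-\alpha}\tag{20}$$
whenever $|\zeta|\le1$, $|1-\zeta|\asymp\epsilon$, and the series converges. On the unit circle this uses Abel's theorem.

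**The remaining case.** Let $\alpha<1$ and $K^{1-\alpha}>\Lambda$, where $\Lambda$ is a sufficiently large constant. Take $\epsilon=K^{-1/2}\le\ell$. It suffices to prove $|\sigma_K|\ge cK^{-\alpha/2}$. Indeed, (16) then gives
$$|x_{K,j}|\ge(1-C\epsilon)|\sigma_K|-C/K\ge cK^{-\alpha/2},$$
and the gap is at least $cD^2K^{-(1+\alpha)/2}/\eta$.

If $\beta=0$, then $|\sigma_K|=|R|^{K-1}\ge c$ by (18).

Let $\beta>0$. Since $1-\alpha\ge1/\ln K$ and $B=\alpha+O(K^{-1/2})$, we have $\mathrm{Re}B<1$ and $|1-B|\le2(1-\mathrm{Re}B)$. Write $1/R=r\zeta$ with $r>0$ and $|\zeta|=1$. Then $r=1+O(1/K)$ and $|1-\zeta|\asymp\epsilon$.

Using $\psi_n-\psi_{n+1}=(1-B)\psi_{n+1}/n$, summation by parts shows that the tails $\Phi_n=\sum_{n'\ge n}\psi_{n'}\zeta^{n'}$ converge and satisfy
$$|\Phi_n|\le Cn^{\mathrm{Re}B-1}/\epsilon\le Cn^{\alpha-1}/\epsilon\qquad(n\le K+1).$$
A second summation by parts gives
$$\sum_{n=1}^K\psi_nR^{-n}=r\Phi_1+\sum_{n=2}^K(r^n-r^{n-1})\Phi_n-r^K\Phi_{K+1}=r\Phi(\zeta)+O(K^{\alpha-1/2}).$$
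By (20), the main term has modulus at least $cK^{\alpha/2}$. The relative error is $O(K^{(\alpha-1)/2})=O(\Lambda^{-1/2})$. The first term on the right of (19) is $O(1)$, while $K^{\alpha/2}\ge\Lambda^{a\beta/2}$.

For large $\Lambda$, the right side of (19) at $k=K$ therefore has modulus at least $cK^{\alpha/2}$. Since $|K\psi_KR^{-K}|\le CK^\alpha$, we get $|\sigma_K|\ge cK^{-\alpha/2}$. ∎

## D Proofs for Theorem 4.4

In this section constants may depend on $(a,\beta,m)$, but not on $\ell$.

### D.1 Proof of Theorem 4.4

Part (a) follows from Lemma B.1, with $\delta=\tau-\frac12$, and the next lemma.

**Lemma D.1.** *If $\tau>1/2$, there is $\ell_0>0$ such that every trajectory with $\ell\le\ell_0$ is $(C,0)$-stable.*

For part (b), use the game and units of Appendix C. Since $\tau<1/2$, (18) gives $|R|>1$ for small $\epsilon$.

We first show that $|\sigma_k|\to\infty$ in the unprojected recursion. This is immediate if $\beta=0$. If $\beta>0$, the right side of (19) tends to $O(1)+A\Phi(1/R)$, which is nonzero for small $\epsilon$ by (20). On the left side, $k\psi_kR^{-k}\to0$, and the claim follows.

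Fix such an $\epsilon\le\min\{\ell,(1-\rho)/4\}$. If $k$ is large and $|\sigma_k|\ge1$, then contraction gives, with or without projection,
$$|x_{k,j}-\sigma_k|\le\frac{\epsilon+2a\beta/(k+1)}{1-\rho}\,|\sigma_k|\le\frac{|\sigma_k|}2.$$
If the epoch is unprojected, (17) also gives $|\sigma_{k+1}|\ge(|R|-2|A|/(k+1))|\sigma_k|\ge|\sigma_k|$.

Choose $k_1$ large enough for these estimates and for $|\sigma_{k_1}|\ge1$ in the unprojected recursion. Choose $\pi^1\le b/4$ so small that the first $k_1$ epochs are unprojected. For $k\ge k_1$ there are two cases:

- If $1\le|\sigma_k|\le2$, the epoch is unprojected, so $|\sigma_{k+1}|\ge1$.
- If $|\sigma_k|>2$, then $|\sigma_{k+1}|\ge|\sigma_k|/2\ge1$.

By induction, every later iterate has modulus at least $1/2$. The gap is therefore bounded away from zero. ∎

### D.2 Proof of Lemma D.1

We return to the notation of Appendix A. Note that $m\ge2$, because $\tau=0$ when $m=1$.

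For $t=(k,j)$ with $0\le j<m$, put $\gamma_t=q^j$ and $y_t=(x_{t+1}-x_t)/\gamma_t$. Define a rescaled time and the corresponding slopes by
$$c_t=\sum_{t'<t}\gamma_{t'},\qquad Y(t,t')=\frac{x_{t'}-x_t}{c_{t'}-c_t}.$$
For $t\ge1$, split $\langle g_t-g_{t-1},y_t\rangle=h_t+\hat h_t$, where
$$h_t=\langle F_t-F_{t-1},y_t\rangle,\qquad \hat h_t=\langle n_t-n_{t-1},y_t\rangle\ge M(t,t)\ge0.$$
Finally, set
$$R_k=\sum_{j=1}^m\big(\|y_{k,j}-y_{k,j-1}\|^2+|h_{k,j}|+\hat h_{k,j}\big),\qquad \bar R_k=R_{k-1}+R_k+R_{k+1}+Z_k/k.$$

**Step 1: an energy inequality.** Fix $k$ and omit it from the subscripts. Equation (5) gives $y_0=-g_0-f_k$ and
$$g_j-g_{j-1}=q^j(y_{j-1}-y_j)\quad(1\le j<m),\qquad g_m-g_{m-1}=\bar y-y_m-(f_{k+1}-f_k).\tag{21}$$
Here $\bar y=\sum_{j=0}^{m-2}aq^jy_j+q^{m-1}y_{m-1}$ is a convex combination. By convexity,
$$\sum_{j=1}^{m-1}q^j\big(\|y_{j-1}\|^2-\|y_j\|^2\big)\le\|y_0\|^2-\|\bar y\|^2.$$
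Take the inner product of the $j$-th identity in (21) with $2y_j$ and sum over $j$. Using (7), we obtain
$$\|y_m\|^2+\sum_{j=1}^{m-1}q^j\|y_j-y_{j-1}\|^2+\|y_m-\bar y\|^2+2\sum_{j=1}^m(h_j+\hat h_j)\le\|y_0\|^2+CZ_k/k.$$
With $h^-=\max\{0,-h\}$, it follows that
$$\|y_{k+1,0}\|^2+cR_k\le\|y_{k,0}\|^2+4\sum_{j=1}^mh^-_{k,j}+CZ_k/k.\tag{22}$$

**Step 2: local estimates.** For $k\ge2$ and times $t,t'$ in epochs $k$ and $k+1$, we claim
$$\|y_t-w_k/S\|^2+\|g_t-g_{t'}\|^2+G(t,t')+E_k\le C\bar R_k.\tag{23}$$
The first term is bounded because $w_k/S$ is a convex combination of the $y_{k,j}$. The second is bounded by (21).

For the third, use (9) and $M(t,t)\le\hat h_t$. The inner product in (9) is a sum of at most $4m^2$ terms of the form
$$\gamma_{i'}\langle g_i-g_{i-1},y_{i'}\rangle=\gamma_{i'}\big(h_i+\hat h_i+\langle g_i-g_{i-1},y_{i'}-y_i\rangle\big)=O(\bar R_k).$$
The bound on $E_k$ now follows from $e_k=\sum_jb_j\sum_{i<j}q^i(y_{k,i}-w_k/S)$.

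**Step 3: long chords control $h_t^-$.** Fix an integer $s\ge4$. From now on, only constants written $C_s$ may depend on $s$. For $k\ge s+2$, define
$$\begin{aligned}\mathcal D_k={}&\bar R_{k-s}+\bar R_k+\bar R_{k+s}+\frac1s\sum_{|l-k|\le s}\|w_l-w_k\|^2\\&+\sum_{l=k\pm s}\big(\|w_l-w_k\|^2+\|f_l-f_k\|^2+G_{kl}+G_{k+1,l}\big).\end{aligned}$$
We show that for $t=(k,j)$ with $1\le j\le m$,
$$h_t^-\le C(s^{-1}+\ell)\,\mathcal D_k.\tag{24}$$

Write $\mathcal D=\mathcal D_k$, $t_-=(k-s,0)$ and $t_+=(k+s,0)$. Let $i,i'$ range over the *near* times $t-1,t,t+1$, and let $o$ range over the *far* times $t_\pm$. Then $|c_i-c_o|\asymp s$, and the following hold.

(i) $G(i,i')$, $G(i,o)$ and $G(o,o)$ are $O(\mathcal D)$. This follows from (23) and $\min_jb_j\ge c$. The corresponding values of $M$, in either order of the arguments, are then also $O(\mathcal D)$.

(ii) $g_i-g_o=O(\sqrt{\mathcal D})$, by (23) and $g_{l,0}=-y_{l,0}-f_l$.

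(iii) The vectors $y_i$, $Y(i,i')$ and $Y(o,i)$ are within $O(\sqrt{\mathcal D})$ of $w_k/S$. Indeed, $Y(o,i)$ is a convex combination of velocities $y$ from epochs $k,k+1$ and of vectors $w_l/S$ with weights $O(1/s)$, so Jensen's inequality applies.

We will also use the identity
$$\langle n_{t_0},x_{t_1}-x_{t_2}\rangle=M(t_0,t_2)-M(t_0,t_1).\tag{25}$$

By (9) and (i), $\langle g_i-g_o,x_i-x_o\rangle=O(\mathcal D)$. For $i'\ne i$,
$$x_{i'}-x_o=\frac{c_{i'}-c_o}{c_i-c_o}(x_i-x_o)+(c_{i'}-c_i)\big(Y(i,i')-Y(o,i)\big).$$
Thus (ii) and (iii) give $\langle g_i-g_o,x_{i'}-x_o\rangle=O(\mathcal D)$ for all near $i,i'$. Remove the normal vectors using (25) and (i), and divide by $c_{i'}-c_o$. This gives the first estimate below, and the second follows by subtraction:
$$\langle F_i-F_o,Y(o,i')\rangle=O(\mathcal D/s),\qquad\langle F_t-F_{t-1},Y(o,i')\rangle=O(\mathcal D/s).\tag{26}$$

Put $Y_1=Y(t_-,t)$, $Y_2=Y(t_-,t+1)$ and $Y_3=Y(t+1,t_+)$, and define
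$$z=x_t-\gamma_{t-1}Y_1,\qquad z'=x_{t+1}-\gamma_tY_2.$$
These points lie on the segments $[x_{t_-},x_t]$ and $[x_{t_-},x_{t+1}]$, and hence in $\mathcal X$. By (iii), both $z-x_{t-1}$ and $z'-x_t$ are $O(\sqrt{\mathcal D})$.

The vectors $z-x_{t_-}$, $z'-z$ and $x_{t_+}-z'$ are positive multiples of, respectively,
$$Y_1,\qquad Y'=Y_1+\frac{\gamma_t}{\gamma_{t-1}}(y_t-Y_2),\qquad Y''=Y_3+\frac{\gamma_t}{c_{t_+}-c_t}(Y_2-Y_3).$$
Monotonicity of $F$ therefore gives
$$0\le\langle F(z)-F_{t_-},Y_1\rangle+\langle F(z')-F(z),Y'\rangle+\langle F_{t_+}-F(z'),Y''\rangle.$$
In this sum, $F(z)$ is paired with $Y_1-Y'$ and $F(z')$ with $Y'-Y''$. Both differences are $O(\sqrt{\mathcal D})$. Replacing $F(z)$ by $F_{t-1}$ and $F(z')$ by $F_t$ thus changes the sum by $O(\ell\mathcal D)$. After applying (26), we are left with
$$0\le\frac{\gamma_t}{\gamma_{t-1}}h_t+\frac{\gamma_t}{c_{t_+}-c_t}\langle F_{t_+}-F_t,Y_2-Y_3\rangle+C(s^{-1}+\ell)\mathcal D.$$

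The remaining inner product equals
$$\langle g_{t_+}-g_t,Y_2-Y_3\rangle+\langle n_t,Y_2-Y_3\rangle+\langle n_{t_+},Y_3\rangle-\langle n_{t_+},Y_2\rangle.$$
Its first three terms are $O(\mathcal D)$ by (i)–(iii) and (25). By (25) and $M\ge0$,
$$-\langle n_{t_+},Y_2\rangle\le\frac{M(t_+,t+1)}{c_{t+1}-c_{t_-}}\le C\mathcal D.$$
The coefficient of this inner product is positive and $O(1/s)$, and $\gamma_t/\gamma_{t-1}\ge q$. This proves (24).

**Step 4: summation.** For $K<K'$, put
$$\mathcal R=\sum_{k=K}^{K'-1}R_k,\qquad\mathcal B=Z_K+\sum_{k=K}^{K'-1}\frac{Z_k}k,\qquad Z^*=\max_{K\le k\le K'}Z_k.$$
Let $1\le s'\le s+1$. In (10) with $l=k+s'$, estimate (7) gives $\|d\|\le C_s\sqrt{Z_k}$ and $\|\phi\|\le C_s\sqrt{Z_k}/k$. Sum (10) over all pairs $(k,k+s')$ contained in $[K+1,K'-2]$, and use $E_k\le C\bar R_k$. This gives
$$\sum_k\big(\|w_{k+s'}-w_k\|^2+G_{k,k+s'}\big)\le C\mathcal R+C_s\mathcal B.$$
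The coefficient of $\mathcal R$ does not depend on $s$. Bounding the $f$-terms in $\mathcal D_k$ by (7), we conclude that
$$\sum_{k=K+s+1}^{K'-s-2}\mathcal D_k\le C\mathcal R+C_s\mathcal B.$$

Suppose $\ell\le s^{-2}$, and sum (22) over $K\le k<K'$. Use (24) for $K+s+1\le k\le K'-s-2$. For the at most $2s+2$ other epochs, use the Lipschitz bound $|h_{k,j}|\le C\ell Z_k$. Since $Z_{K'}\le C\|y_{K',0}\|^2+Z_K$ by (6), we obtain
$$Z_{K'}+\mathcal R\le\frac Cs(\mathcal R+Z^*)+C_s\mathcal B.$$
Fix $s$ so that $C/s\le1/2$, and set $\ell_0=s^{-2}$. Then
$$Z_{K'}+\tfrac12\mathcal R\le\tfrac12Z^*+C\mathcal B.$$
The right side is nondecreasing in $K'$, so $Z^*\le C\mathcal B$. Grönwall's inequality now gives $Z^*+\mathcal R\le CZ_K$ for all $K'\le6K$.

For $K'\le4K$, apply this bound with $K'+2$ in place of $K'$. By (23), $\sum_{k=K+1}^{K'}E_k\le CZ_K$. Both stability inequalities hold. ∎

## E Proofs of Corollary 4.3 and Theorem 5.1

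*Proof of Corollary 4.3.* Let $K=\lceil T/m\rceil\le T$. If $\beta=0$, then $\nu=1/2$ for all $m$. If $\beta>1$, then $\nu\le1$ for all $m$, with equality for all large $m$. Both cases follow directly from Theorems 4.1 and 4.2.

Let $0<\beta\le1$. Then
$$K^{-\nu}=K^{-(1+\beta)/2}\,K^{\beta q^m/2}.$$
For $m=\lceil\ln\ln T/\ln(1/q)\rceil$, the last factor is at most $\sqrt e$, and $m\ge m_0$ for large $T$. Theorem 4.1 gives the upper bound.

For the lower bound, apply Theorem 4.2 in two cases.

- If $m\ge\ln\ln T/(2\ln(1/q))$, use $1/K\ge\frac12\min\{1,m/T\}$.
- Otherwise $q^m\ge(\ln T)^{-1/2}$, and $K\ge\sqrt T$ for large $T$. Then $K^{-\nu}\ge T^{-(1+\beta)/2}\exp(\beta\sqrt{\ln T}/4)$, which exceeds the claimed rate. ∎

*Proof of Theorem 5.1.* Monotonicity makes $v_i$ concave in $\pi_i$. The $t$-th term of the dynamic regret is therefore at most $\mathrm{GAP}(\pi^t)$. In both cases of the theorem, $k^{-\nu}\le\sqrt e/k$ for all $k\le T$. Summing (3) gives
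$$\mathrm{DynamicReg}_i(T)\le\mathrm{GAP}(\pi^1)+\frac{CD^2}\eta\,T_\sigma(1+\ln T).$$
Substituting $T_\sigma=\mathcal O(1)$ or $T_\sigma=\mathcal O(\ln\ln T)$ completes the proof. ∎
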